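# Anomalography without Sparsity: Unveiling Anomalous Flows via Routing Structure and Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Link loads in a backbone network superimpose low-rank nominal traffic and anomalies carried by origin-to-destination (OD) flows. Existing methods separate the two by assuming that anomalies are sparse. This paper asks whether sparsity is needed to determine *which flows are anomalous, and how strongly*. If anomalies are uncorrelated with one another and with the nominal traffic, it is not. In every network with $N$ nodes, $L$ links and symmetric shortest-path routing, the link covariance determines all $N(N-1)$ anomaly powers, for almost every nominal covariance of rank at most $L-2N+1$. No network tolerates a rank above $L-\sqrt2(N-1)$, and the constant $2$ is asymptotically optimal whenever $L=o(N^2)$. For a uniformly random nominal subspace, a semidefinite program without tuning parameters recovers the powers exactly up to rank $L-CN$, where $C$ is a universal constant. It also succeeds at rank $o(\sqrt L/\log L)$ in all networks of average degree at least $2+\epsilon$. The analysis yields a positive semidefinite matrix completion theorem whose corank is optimal up to a constant for every pattern of missing entries that includes the diagonal.

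**Index Terms:** Traffic volume anomalies, network tomography, identifiability, factor analysis, matrix completion.

## I. Introduction

Operators of large networks can read link counters cheaply, whereas measuring individual OD flows is expensive. Faults and attacks, however, act on flows. Monitoring thus requires inferring the state of about $N^2$ flows from far fewer link loads, most of whose variation is ordinary traffic.

That ordinary traffic is approximately low rank, as exploited by the subspace method of [13]. Mardani, Mateos and Giannakis [14] combined this property with sparsity of the anomalies to construct anomaly maps, and gave exact recovery conditions in [15]. Those conditions require small sets of columns of the routing matrix to be well conditioned, which led [14] to ask which topologies are favorable. Yet when all node pairs communicate over shortest paths, every two-hop route is the sum of two one-hop routes. The conditions of [15] then fail at sparsity level three.

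The question raised here is how much nominal traffic a *given* network can tolerate if sparsity is dropped altogether. The starting point is that the synthetic anomalies of [14] are also independent across flows, a property their estimator does not use. Under shortest-path routing, this property turns the task into a covariance completion problem (Section III-A). The largest admissible rank is then $L-\Theta(N)$ in every topology (Section III-B). For random nominal subspaces, a convex program comes within $O(N)$ of this limit (Section IV).

Two extreme cases have been studied before. Without a nominal component, identifying flow variances from link covariances is classical network tomography [23], [20]; see [19] for routing conditions and structured dependence among flows. When each flow has a private link, the problem is factor analysis, whose generic identifiability was settled in [18], [3]. Its trace relaxation is dual to ellipsoid fitting [17]. The random version of the latter was resolved up to constants in [1], [9], [22], and sharply in [6], [12], [16]. These works treat a *diagonal* disturbance. In a network, the disturbance can occupy a constant fraction of the covariance matrix. The closest results for general patterns are compared in Remarks 1 and 2.

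*Notation:* $(\cdot)'$ denotes transposition, and $\circ$ and $\otimes$ the Hadamard and Kronecker products. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Also, $[n]:=\{1,\dots,n\}$, and $e_i$ is a coordinate vector. "Almost every" refers to Lebesgue measure.

## II. Modeling Preliminaries and Problem Statement

Consider a connected network of $N\ge2$ nodes in which each connection provides two opposite links. There are $L$ links, so the average degree is $L/N$. The maximum degree is $\Delta$. Each of the $F=N(N-1)$ ordered node pairs $f=(s,d)$ carries a flow. Its route has $h_f$ links and indicator vector $r_f\in\{0,1\}^L$. These vectors are the columns of the routing matrix $R$. As in [14], the link loads obey
$$y_t=x_t+Ra_t+v_t,$$
where $x_t$ is nominal traffic, $a_t$ holds the anomalies, and $v_t$ is noise. Means are assumed removed. Two assumptions are adopted throughout.

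**a1)** Opposite links have equal positive weights. Each flow follows the unique shortest path between its endpoints, and every link is used.

**a2)** The processes are stationary. The entries of $a_t$ and $v_t$ are uncorrelated with one another and with $x_t$.

Assumption a1) covers minimum-hop routing with ties broken by a small symmetric perturbation of the weights. It implies that subpaths and reversals of routes are routes. In particular each link is a one-hop route, so noise on a link is indistinguishable from an anomaly on that flow. The two are merged from now on.

Let $p_f\ge0$ be the variance, or *power*, of the anomaly on flow $f$. The link covariance is
$$\Sigma=\Sigma_x+\Lambda(p),\qquad \Lambda(p):=\sum_f p_f\,r_fr_f'. \tag{1}$$
Here $\Sigma_x=PP'$ with $P\in\mathbb R^{L\times\rho}$, and the column space $U$ of $P$ is the unknown nominal subspace. The goal is to recover $p$ and $\Sigma_x$ from $\Sigma$ and $R$. All $F$ flows are allowed to be anomalous at once.

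## III. Identifiability without Sparsity

### A. The support of the anomaly covariance

Let $\Omega\subseteq[L]^2$ consist of the pairs of links that lie on a common route, diagonal included. Let $\mathcal S$ be the space of symmetric matrices that vanish outside $\Omega$. The following lemma is proved in Appendix A.

**Lemma 1.** *Under a1):*

1. *$\Lambda$ is a linear bijection from $\mathbb R^F$ onto $\mathcal S$, and $|\Omega|=2F-L$;*
2. *each row of $\Omega$ has at most $N-1$ elements;*
3. *$\|p\|_\infty\le\Delta\|\Lambda(p)\|_F$ for all $p\in\mathbb R^F$.*

Injectivity of $\Lambda$ is the familiar identifiability of flow variances [19], [20], [23], and is not claimed as new. Surjectivity shows that separating the two terms of (1) amounts to completing $\Sigma_x$ from its entries outside $\Omega$.

### B. The rank threshold

Call $\Phi\in\mathbb R^{m\times L}$ *separating* if $\Phi M\Phi'\ne0$ for every nonzero $M\in\mathcal S$. Let $m_*\le L$ be the least number of rows of a separating matrix, and put $h:=\max_f h_f$.

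**Proposition 1.** *Under a1), the following hold for $1\le\rho\le L$.*

*(a) If $\rho\le L-m_*-1$, then for almost every $P\in\mathbb R^{L\times\rho}$ the decomposition (1) is unique. That is, for all $p,\tilde p\in\mathbb R^F$ and $\tilde P\in\mathbb R^{L\times\rho}$,*
$$PP'+\Lambda(p)=\tilde P\tilde P'+\Lambda(\tilde p)\quad\Longrightarrow\quad \tilde p=p .$$

*(b) If $\rho\ge L-m_*+1$, then for almost every $P$ and every $p$ with positive entries, $\Sigma$ has a continuum of decompositions with nominal rank $\rho$ and positive powers.*

*(c) In every network,*
$$\max\{\sqrt2\,(N-1),\ 2h\}\le m_*\le 2(N-1).$$

*(d) For each $N$ and each even $L\in[2(N-1),N(N-1)]$, some network with minimum-hop routing has $m_*\ge 2N-4-2\sqrt{L-2N+2}$.*

Thus $\rho\le L-2N+1$ suffices in every topology. Each connection beyond a spanning tree raises this guaranteed rank by two. The synthetic network of [14] has $N=15$ and $L=52$. With ties broken as in a1), all $210$ of its powers are identifiable up to rank $23$. Since $R$ has full row rank, the exceptional set in (a) has probability zero under the Gaussian flow model used there.

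**Remark 1 (Minimum-degree conditions).** By [7, Thm. 1.6], a generic $L\times L$ positive semidefinite matrix of rank $\rho$ is determined by any symmetric set of entries containing at least $(L+\rho+1)/2$ per row, provided $L>10^5\rho^2$. Together with Lemma 1, this gives the condition $\rho\le L-2N+1$ for ranks below a small multiple of $\sqrt L$. Proposition 1 uses flow conservation to remove that restriction, and reaches ranks $(1-o(1))L$ when the average degree grows.

### C. Proof of Proposition 1

For $P$ of full column rank with column space $U$, define
$$\mathcal T(U):=\{PZ'+ZP':Z\in\mathbb R^{L\times \dim U}\}.$$
If $\Phi$ has kernel $U$, then $\mathcal T(U)$ is the set of symmetric $M$ with $\Phi M\Phi'=0$. Hence some $U$ of dimension $j$ satisfies
$$\mathcal S\cap\mathcal T(U)=\{0\} \tag{2}$$
if and only if $j\le L-m_*$. In that case (2) holds for almost every $P\in\mathbb R^{L\times j}$. Indeed, it says that the map $(M,Z)\mapsto M+PZ'+ZP'$, with $M\in\mathcal S$, attains its largest possible rank, and the minors of this map are polynomials in $P$.

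Let $\pi$ set the entries in $\Omega$ to zero, and put $\varphi(P):=\pi(PP')$.

*Part (a).* The first step is the tangent-space argument of Connelly [5]. Let $\mathcal V$ be the Zariski closure of $\varphi(\mathbb C^{L\times\rho})$. By generic smoothness, for almost every real $P$ the point $\varphi(P)$ is smooth on $\mathcal V$, and the range of $d\varphi_P$ is the tangent space there. Any competing decomposition has $\varphi(\tilde P)=\varphi(P)$, so the range of $d\varphi_{\tilde P}$ lies in the same tangent space. Therefore
$$\tilde PZ'+Z\tilde P'\in\mathcal T(U)+\mathcal S\quad\text{for all real }Z. \tag{3}$$

Since $\rho+1\le L-m_*$, Fubini's theorem gives, for almost every $P$, a vector $w\notin U$ such that $U^+:=U+\mathbb Rw$ satisfies (2). Let $v$ be any column of $\tilde P$. By (3),
$$vw'+wv'=M_1+M_2,\qquad M_1\in\mathcal T(U),\quad M_2\in\mathcal S.$$
The left side and $M_1$ both belong to $\mathcal T(U^+)$, so $M_2=0$. For $\Phi$ with kernel $U$, this gives
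$$(\Phi v)(\Phi w)'+(\Phi w)(\Phi v)'=0.$$
As $\Phi w\neq0$, it follows that $\Phi v=0$. All columns of $\tilde P$ thus lie in $U$, and $PP'-\tilde P\tilde P'\in\mathcal S\cap\mathcal T(U)=\{0\}$. Lemma 1 yields $\tilde p=p$.

*Part (b).* The positive semidefinite matrices of rank $\rho$ form a manifold whose tangent space at $PP'$ is $\mathcal T(U)$. On this manifold the differential of $\pi$ has kernel $\mathcal S\cap\mathcal T(U)\ne\{0\}$. Its rank equals that of $d\varphi_P$, which is locally constant at almost every $P$. By the constant rank theorem there is a nonconstant curve $X(\tau)$ in the manifold with $X(0)=PP'$ and $X(\tau)-PP'\in\mathcal S$. The powers $p-\Lambda^{-1}(X(\tau)-PP')$ remain positive for small $\tau$, and together with $X(\tau)$ they produce the same $\Sigma$.

*Part (c), upper bound.* Let $B$ be the node-link incidence matrix. It has rank $N-1$, and $Br_{sd}=e_s-e_d$. Define the round trips $c_{sd}:=r_{sd}+r_{ds}$.

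For fixed $s$, the $N-1$ vectors $c_{sd}$ are linearly independent. To see this, take a nontrivial combination, and let $d$ be a node farthest from $s$ among those with a nonzero coefficient. No other round trip in the combination visits $d$, so the last link of the route from $s$ to $d$ is not canceled.

A generic $\Psi\in\mathbb R^{(N-1)\times L}$ is therefore injective on each of the $N$ spaces $\operatorname{span}\{c_{sd}:d\ne s\}$. Let $\Phi$ stack $\Psi$ and a basis of the rows of $B$. If $\Phi\Lambda(p)\Phi'=0$, then $B\Lambda(p)B'=0$ and $\Psi\Lambda(p)B'=0$. Entry $(s,d)$ of the first identity gives $p_{ds}=-p_{sd}$. Column $s$ of the second then reads
$$0=\Psi\sum_{d\ne s}(p_{sd}r_{sd}-p_{ds}r_{ds})=\Psi\sum_{d\neq s}p_{sd}c_{sd}.$$
Hence $p=0$, and $\Phi$ is separating.

*Part (c), lower bounds.* Counting dimensions gives $m_*(m_*+1)/2\ge N(N-1)$, which forces $m_*\ge\sqrt2(N-1)$.

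Next, take a route with $h$ links and its reversal. If $\Phi$ has fewer than $2h$ rows, there are vectors $z_1,z_2$, supported on these two disjoint link sets and not both zero, with $\Phi z_1=\Phi z_2$. Then $M=z_1z_1'-z_2z_2'$ is a nonzero element of $\mathcal S$ with $\Phi M\Phi'=0$.

*Part (d).* Put $g=L-2N+2$. Let $c\ge2$ be the least integer with $(c-1)(c-2)\ge g$, so that $c\le\min\{N,3+\sqrt g\}$. Take a connected graph on $c$ nodes with $c-1+g/2$ connections, and attach a pendant path of $N-c$ further nodes. The network has $L$ links and $h\ge N-c+1$. Now apply (c). ∎

## IV. Unveiling Anomalous Flows via Convex Optimization

### A. An estimator without tuning parameters

Given an estimate $\hat\Sigma$ of $\Sigma$, the proposed estimator attributes as much link variance as possible to individual flows:
$$\text{(P1)}\qquad \max_{\tilde p\ge0}\ \sum_f h_f\tilde p_f\quad\text{s. t.}\quad \Lambda(\tilde p)\preceq\hat\Sigma .$$
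The objective equals $\operatorname{tr}\Lambda(\tilde p)$, so for $R=I$ this semidefinite program is minimum-trace factor analysis [17]. It does not require knowledge of $\rho$.

**Proposition 2.** *Assume a1), a2), and* **a3)** *$U$ is uniformly distributed among the $\rho$-dimensional subspaces of $\mathbb R^L$. Consider the event that, for every $\Sigma_x$ with range $U$, every $p\ge0$, every $\delta\in[0,1)$ and every $\hat\Sigma$ with*
$$(1-\delta)\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma, \tag{4}$$
*all solutions $\hat p$ of (P1) satisfy*
$$\|\hat p-p\|_\infty\le(2\kappa+1)\,\Delta\,\delta\sum_fh_fp_f. \tag{5}$$

*(i) There is a universal constant $C$ such that, if $\rho\le L-CN$, the event holds with $\kappa=4$ and probability at least $1-Ce^{-(L-\rho)/C}$.*

*(ii) Fix $\epsilon>0$. Along any sequence of networks with $L\to\infty$, $L\ge(2+\epsilon)N$ and $\rho=o(\sqrt L/\log L)$, the event holds with probability tending to one, for some $\kappa$ depending only on $\epsilon$.*

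*In both cases, (P1) recovers $p$ exactly when $\hat\Sigma=\Sigma$.*

By Proposition 1, no method can reduce the order $N$ of the corank in (i), in any topology. The degree threshold $2$ in (ii) cannot be lowered either, since a line network has $L=2N-2=m_*$ and fails already at rank one.

Assumption a3) is the usual random-subspace model of low-rank recovery. The topology is arbitrary, and $p$ may even be chosen with knowledge of $U$. Note also that the bound (5) does not involve the magnitude of the nominal traffic.

### B. Reduction to a trace inequality

Proposition 2 follows from a statement about arbitrary patterns.

**Proposition 3.** *Let $\Omega\subseteq[L]^2$ be any symmetric set that contains the diagonal, and let $D$ be its largest row size. Define $\mathcal S$ as before, and let $U$ obey a3). Consider the property*
$$\|M\|_F\le\kappa\operatorname{tr}M\quad\text{for all }M\in\mathcal S\text{ that are positive semidefinite on }U^\perp. \tag{6}$$

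*(i) There is a universal constant $C$ such that, if $m:=L-\rho\ge C\max\{D,\sqrt{|\Omega|}\}$, then (6) holds with $\kappa=4$ and probability at least $1-Ce^{-m/C}$.*

*(ii) Fix $\gamma\in(0,\frac12)$. If $D\le(\frac12-\gamma)L$ and $\rho=o(\sqrt L/\log L)$, then (6) holds with $\kappa=2\gamma^{-5/2}$ and probability tending to one as $L\to\infty$.*

*Proof of Proposition 2.* Lemma 1 gives $D<N$ and $|\Omega|<2N^2$. So (6) holds with the stated probabilities, after adjusting $C$ in (i) and taking $\gamma=\frac12-\frac1{2+\epsilon}$ in (ii).

By (4), the vector $(1-\delta)p$ is feasible, so $\operatorname{tr}\Lambda(\hat p)\ge(1-\delta)\operatorname{tr}\Lambda(p)$. Also $\Lambda(\hat p)\preceq(1+\delta)\Sigma$, and $\Sigma_x$ vanishes on $U^\perp$. Hence
$$M:=(1+\delta)\Lambda(p)-\Lambda(\hat p)$$
is positive semidefinite on $U^\perp$, and $\operatorname{tr}M\le2\delta\operatorname{tr}\Lambda(p)$. By (6),
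$$\|\Lambda(\hat p-p)\|_F\le\|M\|_F+\delta\|\Lambda(p)\|_F\le(2\kappa+1)\,\delta\operatorname{tr}\Lambda(p).$$
Part 3 of Lemma 1 now gives (5). ∎

**Remark 2 (Optimal completion for every pattern).** Suppose $X\succeq0$ agrees with $\Sigma_x$ outside $\Omega$. Applying (6) to $X-\Sigma_x$ shows that $\Sigma_x$ is the unique such matrix of minimum trace.

The corank in (i) is necessary up to a constant for each individual $\Omega$. If $m(m+1)<|\Omega|$, then (2) fails by counting dimensions. If $m<D$, then $U$ contains a nonzero $z$ supported on a largest row $i$ of $\Omega$, and $e_iz'+ze_i'$ violates (2). In either case, the proof of Proposition 1(b) gives a continuum of rank-$\rho$ completions for almost every $P$.

For diagonal $\Omega$, part (i) gives the corank $O(\sqrt L)$ known from ellipsoid fitting [1], [9], [22], without the sharp constant of [6], [12], [16]. For general $\Omega$, deterministic incoherence conditions such as those of [10] require $\rho D=O(L)$. Part (i) allows $\rho$ and $D$ both to be proportional to $L$.

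### C. Proof of Proposition 3

A standard estimate will be used several times [24, Cor. 5.35].

**(G)** If $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability at most $2e^{-t^2/2}$.

Two lemmata are also needed. They are proved in Appendices B and C.

**Lemma 2.** *There is a universal $C_0\ge1$ with the following property. Let $n\ge\max\{D,\sqrt{|\Omega|}\}$ and $k\ge C_0n$ be integers. Let $G,H\in\mathbb R^{L\times k}$ have independent $\mathcal N(0,1/k)$ entries. With probability at least $1-e^{-n}$,*
$$\|G'MH\|_F\ge\tfrac12\|M\|_F\quad\text{for all }M\in\mathcal S.$$

**Lemma 3.** *If $D\le(\frac12-\gamma)L$, there is a symmetric matrix $W$ that vanishes on $\Omega$, has unit row sums, and has entries in $[0,3/(\gamma L)]$. Moreover, $W\preceq\mathbf 1\mathbf 1'/L+Q$ for some $Q\succeq0$ with $\|Q\|\le1-2\gamma^2$ and $Q_{ii}^2\le3/(\gamma L)$ for all $i$.*

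*Part (i).* The ellipsoid constructions of [11], [1] perturb the identity, and exploit an error term that is independent of the operator correcting it. There, each constraint involves its own random vector, whose length and direction are independent. Here many constraints share each vector. Independence is obtained instead by cross-fitting, a device borrowed from statistics [4]: $U^\perp$ is split into blocks, and each block corrects the average error of the others.

Set $J=1537$, $k=\lfloor m/(2J)\rfloor$ and $n=\lfloor k/C_0\rfloor$. For $C$ large enough, $n\ge\max\{D,\sqrt{|\Omega|},m/C\}$. Realize $U^\perp$ as the span of $m$ independent $\mathcal N(0,I/k)$ vectors. Arrange $2Jk$ of them into $L\times k$ matrices $G_j,H_j$, $j\in[J]$.

Define $\mathcal A_j(M):=G_j'MH_j$ on $\mathcal S$. On the event of Lemma 2 for block $j$, the operator $\mathcal C_j:=\mathcal A_j(\mathcal A_j^*\mathcal A_j)^{-1}$ has norm at most $2$ with respect to Frobenius norms. With $\mathcal P_{\mathcal S}$ the orthogonal projection onto $\mathcal S$, put
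$$E_j:=\mathcal P_{\mathcal S}(G_jG_j'+H_jH_j'-2I),\qquad \bar E_j:=\frac1{J-1}\sum_{i\ne j}E_i,\qquad Z_j:=\mathcal C_j(\bar E_j).$$
Then $\sum_j\bar E_j=\sum_jE_j$, and $\langle Z_j,\mathcal A_j(M)\rangle=\langle\bar E_j,M\rangle$ for all $M\in\mathcal S$.

The next step shows that $\|Z_j\|\le1$ with high probability. Condition on $(G_j,H_j)$ in the event above, and fix unit vectors $\alpha,\beta\in\mathbb R^k$. The matrix $X:=\mathcal C_j^*(\alpha\beta')\in\mathcal S$ is then fixed, and $\|X\|_F\le2$. With $K:=k(J-1)$,
$$\alpha'Z_j\beta=\langle X,\bar E_j\rangle=\frac1K\sum_{i=1}^{2K}(\xi_i'X\xi_i-\operatorname{tr}X),$$
where the $\xi_i$ are independent standard Gaussian vectors. After diagonalizing $X$, this sum becomes $\sum_i b_i(\zeta_i^2-1)$, with independent standard normal $\zeta_i$, $|b_i|\le2/K$ and $\sum_ib_i^2\le8/K$. Since $\mathbb Ee^{s(\zeta^2-1)}\le e^{2s^2}$ for $|s|\le1/4$, Chernoff's bound with parameter $K/64$ gives
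$$\Pr(\alpha'Z_j\beta>\tfrac12)\le e^{-K/128+K/256}=e^{-6k}.$$

The unit sphere has a $\frac14$-net of at most $9^k$ points, and $\|Z_j\|$ is at most twice the maximum of $\alpha'Z_j\beta$ over pairs of net points. Thus $\|Z_j\|>1$ has conditional probability at most $81^ke^{-6k}\le e^{-k}$. Altogether, outside an event of probability at most $2Je^{-n}\le Ce^{-m/C}$, every block satisfies the conclusion of Lemma 2 and $\|Z_j\|\le1$.

Now let $M\in\mathcal S$ be positive semidefinite on $U^\perp$, and set
$$\tau_j:=\operatorname{tr}(G_j'MG_j)+\operatorname{tr}(H_j'MH_j)=2\operatorname{tr}M+\langle E_j,M\rangle.$$
For every orthogonal $O$, one has $\operatorname{tr}[(G_j-H_jO)'M(G_j-H_jO)]\ge0$. Optimizing over $O$ gives $\tau_j\ge2\|\mathcal A_j(M)\|_*$. Consequently,
$$2J\operatorname{tr}M=\sum_j\big(\tau_j-\langle Z_j,\mathcal A_j(M)\rangle\big)\ge\sum_j\|\mathcal A_j(M)\|_*\ge\frac J2\|M\|_F.$$
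This is (6) with $\kappa=4$.

*Part (ii).* An inexact dual certificate is used, in the manner of [8]. Realize $U$ as the column space of a standard Gaussian $P\in\mathbb R^{L\times\rho}$ with rows $u_i'$. Let $\Pi$ be the projector onto $U$, and write $M_\perp:=(I-\Pi)M(I-\Pi)$. With $W$ from Lemma 3, define
$$\Gamma:=I-W\circ(PP').$$
Then $\langle\Gamma,M\rangle=\operatorname{tr}M$ for all $M\in\mathcal S$. Each of the following three estimates holds with probability tending to one.

**[E1]** *$z'\Gamma z\ge\gamma^2\|z\|^2$ for all $z\in U^\perp$.*

The Schur product theorem gives $W\circ PP'\preceq PP'/L+Q\circ PP'$, and the first term vanishes on $U^\perp$. Let $q_i$ be the columns of $Q^{1/2}$. Then $Q\circ PP'$ is the Gram matrix of the vectors $q_i\otimes u_i$, so
$$\|Q\circ PP'\|=\Big\|\sum_iq_iq_i'\otimes u_iu_i'\Big\|.$$
Discard each term with $\|u_i\|^2>2\rho+6\log L$. By the chi-square tail bound, with probability at least $1-1/L$ none is discarded.

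The truncated terms are independent and positive semidefinite, with norms at most
$$b:=(2\rho+6\log L)\sqrt{3/(\gamma L)}=o(1/\log L).$$
Their means sum to at most $Q\otimes I\preceq(1-2\gamma^2)I$, and their second moments sum to at most $bI$. By the matrix Bernstein inequality [21, Thm. 1.4], the centered sum has an eigenvalue above $\gamma^2$ with probability at most
$$L\rho\exp\Big(-\frac{\gamma^4}{2b+2b\gamma^2/3}\Big)\to0.$$
Hence $\|Q\circ PP'\|\le1-\gamma^2$, which proves [E1].

**[E2]** *$\|\Gamma\Pi\|_F\le\gamma^{5/2}/4$.*

Row $i$ of $\Gamma P$ is $-u_i'\sum_jW_{ij}(u_ju_j'-I)$, and $W_{ii}=0$. By independence,
$$\mathbb E\|\Gamma P\|_F^2=\rho(\rho+1)\sum_{i,j}W_{ij}^2\le3\rho(\rho+1)/\gamma=o(L).$$
By (G), $\sigma_{\min}(P)^2\ge(1-o(1))L$. Since $\|\Gamma\Pi\|_F\le\|\Gamma P\|_F/\sigma_{\min}(P)$, Markov's inequality gives [E2].

**[E3]** *$\|M_\perp\|_F^2\ge\gamma\|M\|_F^2$ for all $M\in\mathcal S$.*

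Each row of $\Omega$ selects at most $D$ rows of $P$. By (G) and a union bound, all $L$ such submatrices have norm at most $\sqrt D+\sqrt\rho+2\sqrt{\log L}$. So for large $L$, every $z$ supported on a row of $\Omega$ satisfies
$$\|\Pi z\|^2\le\frac{\|P'z\|^2}{\sigma_{\min}(P)^2}\le\frac{1-\gamma}2\|z\|^2.$$
Apply this to the rows of $M$, and use $\|M_\perp\|_F^2\ge\|M\|_F^2-2\|M\Pi\|_F^2$.

Finally, if $M\in\mathcal S$ and $M_\perp\succeq0$, the three estimates give
$$\operatorname{tr}M=\langle\Gamma,M_\perp\rangle+\langle\Gamma-\Gamma_\perp,M\rangle\ge\gamma^2\|M_\perp\|_F-2\|\Gamma\Pi\|_F\|M\|_F\ge\tfrac12\gamma^{5/2}\|M\|_F.\qquad∎$$

## V. Further Algorithmic Issues

### A. Finitely many snapshots

Let $\hat\Sigma$ be the sample covariance of $T$ independent centered snapshots. Suppose that $\mathbb E(\theta'y_t)^4\le\mu(\theta'\Sigma\theta)^2$ for all $\theta$. After whitening on the range of $\Sigma$, the expected squared Frobenius error of the sample covariance is at most $\mu L^2/T$. Hence (4) holds with probability at least $1-\eta$ for $\delta=L\sqrt{\mu/(\eta T)}$. Once $\delta<1$ and the right side of (5) is below half the smallest nonzero power, thresholding $\hat p$ at that level returns exactly the support of $p$.

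### B. From powers to an anomaly map

Exact recovery in (P1) reveals both the support $\mathcal F$ of $p$ and the subspace $U$, which is the range of $\Sigma-\Lambda(p)$. For $\Phi$ with kernel $U$, the amplitudes then solve $\Phi y_t=\Phi R_{\mathcal F}\,a_{\mathcal F,t}$. The full anomaly map is therefore recovered whenever $\Phi R_{\mathcal F}$ has full column rank. An oracle given $U$ and $\mathcal F$ would need the same condition to recover arbitrary amplitudes. When it fails, only the powers are claimed.

## VI. Concluding Remarks

Sparsity is not needed to identify anomalous flows when they are uncorrelated. Under shortest-path routing, it suffices that generic nominal traffic leave $2N-1$ link dimensions unoccupied, and every network needs at least $\sqrt2(N-1)$. For random nominal subspaces, a semidefinite program needs only $O(N)$.

Several points remain open. The constant $C$ obtained here is large, so for networks of small average degree the guarantee for (P1) covers only ranks $o(\sqrt L/\log L)$. Proposition 1 does not decide the single rank $\rho=L-m_*$. Proposition 2 assumes that the nominal subspace is uniform in link space, which differs from the flow-level Gaussian model of [14]. Finally, coordinated anomalies violate a2) and may be absorbed into the nominal subspace.

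## Appendix

### A. Proof of Lemma 1

Let $\operatorname{dist}$ denote the weighted distance, which is symmetric by a1). If a link $(u,v)$ precedes a different link $(\tilde u,\tilde v)$ on some route, then $\operatorname{dist}(u,\tilde v)>\operatorname{dist}(v,\tilde u)$. The opposite order on another route would give the reverse inequality. Thus two links occur in the same order on all routes containing both. By uniqueness of shortest paths, those routes also agree between the two links.

It follows that mapping a route to its first and last links is a bijection from flows onto the unordered pairs in $\Omega$, with one-hop flows mapped to the diagonal. Hence $\dim\mathcal S=F$ and $|\Omega|=2F-L$. The entry of $\Lambda(p)$ associated with $f$ is
$$\lambda_f:=\sum_{g\supseteq f}p_g,$$
where the sum is over routes containing $f$ as a subpath.

Let $f^-$, $f^+$ and $f^\pm$ be the sets of routes obtained from $f$ by adding one link at the start, at the end, and at both ends. Then
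$$p_f=\lambda_f-\sum_{g\in f^-}\lambda_g-\sum_{g\in f^+}\lambda_g+\sum_{g\in f^\pm}\lambda_g. \tag{7}$$
Indeed, a route containing $f$ is counted on the right with coefficient $(1-\iota^-)(1-\iota^+)$, where $\iota^-$ and $\iota^+$ indicate whether it extends beyond the start and the end of $f$. So $\Lambda$ is injective, which completes part 1.

Each end of $f$ has at most $\Delta-1$ extensions, so (7) involves at most $\Delta^2$ distinct entries of $\Lambda(p)$. The Cauchy–Schwarz inequality gives part 3.

For part 2, the elements of row $(u,v)$ correspond to the routes that begin or end with this link. A route beginning with it is determined by its destination, which is strictly closer to $v$ than to $u$. A route ending with it is determined by its origin, which is strictly closer to $u$ than to $v$. These two node sets are disjoint, and the one-hop route is counted in both ways. The row thus has at most $N-1$ elements. ∎

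### B. Proof of Lemma 2

The pattern is compared with a small full block, following an idea used in [2] for matrices with independent entries.

Let $\Theta$ be the principal submatrix of $(GG')\otimes(HH')$ indexed by $\Omega$. Then $\|G'MH\|_F^2$ is the quadratic form of $\Theta$ at the entries of $M$, so it suffices to show that $\|\Theta-I\|\le3/4$. Let $\Theta_0$ be the corresponding matrix for the full pattern $[n]^2$, built from two independent $n\times k$ matrices with $\mathcal N(0,1/k)$ entries. The key claim is that
$$\mathbb E\operatorname{tr}(\Theta-I)^q\le\mathbb E\operatorname{tr}(\Theta_0-I)^q\qquad\text{for all integers }q\ge1. \tag{8}$$

Put $A=GG'-I$ and $\tilde A=HH'-I$. Then $\Theta-I$ is a principal submatrix of
$$A\otimes I+I\otimes\tilde A+A\otimes\tilde A.$$
Expand the trace over sequences $((i_t,j_t))_{t\in[q]}\in\Omega^q$ and over the choice of one of these three terms in each factor. Each resulting expectation factors into a part involving $G$ and a part involving $H$.

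Now $A_{ii'}=\sum_c(G_{ic}G_{i'c}-\mathbb E[G_{ic}G_{i'c}])$. By Wick's formula, the expectation of a product of such centered terms is a sum over the pairings that never match the two variables of the same term. Every pair contributes $1/k$ if its row and column indices agree, and zero otherwise. Summing over the column indices leaves a nonnegative combination of equality constraints among the $i_t$. The identity factors only add further equality constraints. The same holds for $H$ and the $j_t$. Therefore
$$\mathbb E\operatorname{tr}(\Theta-I)^q=\sum_{\sigma_1,\sigma_2}w(\sigma_1,\sigma_2)\,\nu_\Omega(\sigma_1,\sigma_2).$$
Here $\sigma_1,\sigma_2$ range over partitions of $[q]$, and the weights $w\ge0$ depend on neither $L$ nor $\Omega$. The number $\nu_\Omega$ counts the sequences in $\Omega^q$ for which $i_t$ is constant on each block of $\sigma_1$ and $j_t$ is constant on each block of $\sigma_2$.

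Form a bipartite graph whose vertices are the blocks of $\sigma_1$ and of $\sigma_2$. For each $t$, join the two blocks containing $t$. Every component has some number $v\ge2$ of vertices. Assign its indices along a spanning tree. The first edge has at most $|\Omega|\le n^2$ choices, and each further vertex has at most $D\le n$. This gives at most $n^v$ assignments. Hence
$$\nu_\Omega(\sigma_1,\sigma_2)\le n^{|\sigma_1|+|\sigma_2|}=\nu_{[n]^2}(\sigma_1,\sigma_2),$$
which proves (8).

Let $\varepsilon$ be the largest distance from $1$ of a singular value of either $n\times k$ matrix. Integrating (G) gives $(\mathbb E\varepsilon^j)^{1/j}\le C_1\sqrt{(n+j)/k}$ for all $j\ge1$, with $C_1$ universal. Since $\Theta_0$ is a full Kronecker product,
$$\|\Theta_0-I\|\le(1+\varepsilon)^4-1\le15(\varepsilon+\varepsilon^4).$$
For $C_0$ large enough, it follows that $\mathbb E\|\Theta_0-I\|^{2n}\le8^{-2n}$. Markov's inequality and (8) with $q=2n$ yield
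$$\Pr(\|\Theta-I\|>3/4)\le n^2\,6^{-2n}\le e^{-n}.\qquad∎$$

### C. Proof of Lemma 3

Let $A$ be the indicator matrix of the complement of $\Omega$, with row sums $d_i$. Put $b_i:=1-\gamma d_i/L\in[1-\gamma,1]$. The first step is to find a nonnegative matrix with row and column sums $b_i$ that is entrywise at most $2A/(\gamma L)$.

By the max-flow min-cut theorem, such a matrix exists if, for all $I_1,I_2\subseteq[L]$,
$$b(I_1)+b(I_2)-b([L])\le\frac2{\gamma L}\sum_{i\in I_1,\,j\in I_2}A_{ij}, \tag{9}$$
where $b(\cdot)$ sums the $b_i$ over a set. By symmetry, assume $|I_1|\le|I_2|$. If the left side of (9) is positive, then $|I_2|\ge|I_1|>(1-\gamma)(L-|I_2|)$, so $|I_2|>(1-\gamma)L/2$. Each row of $A$ then has at least $|I_2|-D\ge\gamma L/2$ ones in $I_2$. The right side of (9) is thus at least $|I_1|\ge b(I_1)$, and (9) holds.

Average the resulting matrix with its transpose, and add $\gamma A/L$. This gives $W$ with the stated support, row sums and entry bound. For $z\perp\mathbf 1$,
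$$z'(I-W)z=\frac12\sum_{i,j}W_{ij}(z_i-z_j)^2\ge\frac\gamma{2L}\sum_{(i,j)\notin\Omega}(z_i-z_j)^2\ge\frac\gamma L(L-2D)\|z\|^2\ge2\gamma^2\|z\|^2.$$
Let $Q$ be the positive part of $W-\mathbf 1\mathbf 1'/L$. Then $W\preceq\mathbf 1\mathbf 1'/L+Q$, $\|Q\|\le1-2\gamma^2$ and $Q^2\preceq W^2$. Finally,
$$Q_{ii}^2\le(Q^2)_{ii}\le\sum_jW_{ij}^2\le\frac3{\gamma L}.\qquad∎$$
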